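# How far Gaussian weights obstruct dynamical isometry: lower bounds and examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In the wide limit at fixed depth $L$, the squared singular values of the Jacobian of a network with independent Gaussian weights have normalized variance $\sigma^2\ge L$, which rules out dynamical isometry. That calculation assumes random biases and a typical input. We determine how much of it survives at large finite width $N$ when the slope of every neuron may be chosen *after* the weights are seen. All statements hold with high probability over the weights.

For slopes in $\{0,1\}$, as in ReLU and hard-tanh networks, and $L\le\exp(cN^{1/3})$, the smallest value of $1+\sigma^2$ has order $\min\{L,N^{1/3}\}$. For arbitrary real slopes and $L\le N$, it has order $\min\{L,\sqrt{N/L}\}$ up to a factor $\sqrt{\log N}$. A tanh network with tuned biases attains this order at any one prescribed input. In particular, $\sigma^2\ge(1-o(1))L$ holds simultaneously for all pointwise nonlinearities, biases and inputs when $L=o((N/\log N)^{1/3})$, and the exponent $1/3$ is optimal.

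## 1 Introduction

A network has dynamical isometry when the singular values of its input-output Jacobian are all close to one. Saxe, McClelland and Ganguli [1] connected this property to fast learning in linear networks. Pennington, Schoenholz and Ganguli [2] used free probability to decide which nonlinear networks have it. They found that Gaussian weights always fail for ReLU and hard-tanh, because the spectral variance grows at least linearly with depth. They later reached the same conclusion for general nonlinearities [3].

The rigorous theory has since grown in two directions. Pastur [4] and Yang [5] justified the free probability calculation at fixed depth. For growing depth, Hanin and Nica [6] described gradient norms, Hanin and Paouris [7] the singular values of Gaussian products, and Haas et al. [8] the Lyapunov exponents of products with random gates. These results concern a fixed input, or gates drawn independently of the weights. To our knowledge, no earlier result bounds the spread of the spectrum uniformly over all slopes.

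The distinction matters because biases and per-neuron gains can do a great deal. Training only normalization parameters gives substantial accuracy with frozen random weights [9]. Giannou, Rajput and Papailiopoulos [10] proved that such parameters can reproduce any sufficiently smaller network, using extra width or skip connections. Some clever choice of nonlinearity and biases might therefore repair a Gaussian Jacobian.

This leaves three questions. Up to what depth is the linear growth of the variance forced by the weights alone? What is the best achievable variance beyond that depth? Do sigmoids differ from ReLUs in this respect? We answer all three, up to a factor $\sqrt{\log N}$ in the variance for general slopes. The proofs are in the supplemental material.

## 2 Theoretical Results

### 2.1 Problem setup

Let $W_1,\dots,W_L$ be independent $N\times N$ matrices with independent standard Gaussian entries. Consider the network

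$$x^l=\phi(h^l),\qquad h^l=\frac{\sigma_w}{\sqrt N}W_lx^{l-1}+b^l .$$

At any input where the chain rule applies, its Jacobian has the form

$$J=D_LW_L\cdots D_1W_1, \tag{1}$$

where the $D_l$ are diagonal. We call their entries *gains*, or *gates* when they lie in $\{0,1\}$. We let the gains depend on the weights in any way. This covers every input, every choice of biases and weight scales, and a different nonlinearity at each neuron.

For a nonzero matrix $A$ with squared singular values $\lambda_1\ge\dots\ge\lambda_N$, define the *effective rank*

$$r(A)=\frac{(\sum_i\lambda_i)^2}{\sum_i\lambda_i^2}.$$

Let $\sigma^2$ be the variance of the eigenvalues of $JJ^T$ after their mean is rescaled to one. Then

$$1+\sigma^2=N/r(J).$$

After the same rescaling, $\lambda_{\max}\ge1+\sigma^2$. Our lower bounds therefore apply to both measures of conditioning used in [2].

Conversely, at a prescribed input the biases can set every pre-activation freely, while $\sigma_w$ sets the overall scale. So ReLU and hard-tanh networks realize (1) for all gates, and tanh networks realize it for all positive gains.

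Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated. The width $N$ is assumed large in terms of any fixed parameters.

### 2.2 Review of the mean field prediction

For Gaussian weights at criticality, if a fraction $p$ of the neurons have slope one and the rest have slope zero, the wide limit gives $\sigma^2=L/p$ [2]. For a general nonlinearity it gives $\sigma^2=L\,\mathbb E[\phi'^4]/\mathbb E[\phi'^2]^2\ge L$, with equality for linear networks [3].

### 2.3 ReLU and hard-tanh networks

**Result 1.** *Fix $\varepsilon\in(0,1)$. For every $L\ge1$, with probability at least $1-e^{-N}$, all choices of gates with $J\neq0$ satisfy*

$$1+\sigma^2\ \ge\ \min\Big\{(1-\varepsilon)\Big(1+\sum_{l=1}^L\frac1{p_l}\Big),\ c_\varepsilon N^{1/3}\Big\},$$

*where $p_l$ is the fraction of gates equal to one in layer $l$.*

So the mean field formula is asymptotically a lower bound for every activation pattern, until its value reaches order $N^{1/3}$.

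### 2.4 Arbitrary nonlinearities

Our main result puts no restriction on the signs or sizes of the gains.

**Result 2.** *Fix $\varepsilon\in(0,1)$. For every $L\ge1$, with probability at least $1-e^{-N}$, all real gains with $J\ne0$ satisfy*

$$1+\sigma^2\ \ge\ \min\Big\{(1-\varepsilon)(L+1),\ c_\varepsilon\sqrt{\frac N{L\log N}}\Big\}.$$

Linear networks of fixed depth show that the term $L+1$ has the best possible constant.

Result 1 involves finitely many patterns, so a union bound is available. Result 2 does not reduce to a grid of gains. Huge gains in one layer can be cancelled in another, and the normalized spectrum is not uniformly continuous in the gains. Example 2 below uses such cancellations to beat every choice of gates.

### 2.5 Finite free probability and the method of proof

Let $e_n(A)$ be the $n$th elementary symmetric polynomial of $\lambda_1,\dots,\lambda_N$. Define

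$$T_n(A)=\sum_{i>n}\lambda_i,\qquad R_n(A)=\frac{e_{n+1}(A)}{e_n(A)},\qquad Q_n(A)=(n+1)R_n(A).$$

Up to normalization, $1/Q_n$ is the finite S-transform of Arizmendi, Fujie, Perales and Ueda [11], which is multiplicative under finite free convolution [12]. For fixed gains, replacing each $e_n(J)$ by its expectation turns $Q_n(J)$ into

$$\bar Q_n=\prod_{l=0}^LQ_n(D_l),\qquad D_0=I. \tag{2}$$

By Newton's inequalities, $\log\bar Q_n$ drops by at least $(L+1)/N$ per unit of $n$, whatever the gains. On the other hand, $\log Q_n(J)$ drops by at most about $n/r(J)$ in total when $n\ll r(J)$. Result 2 follows by comparing the two sequences uniformly in the gains.

To compare them, we average $e_n(J)$ over a small cube of gains. These averages concentrate simultaneously for all centers of the cube. Each minor of $J$ is affine in each gain, so the average is a positive sum over sets $S$ of neurons. The term for $S$ describes a perturbation of $J$ of rank at most $|S|$. Comparing two cube sizes shows that small sets dominate, and interlacing then returns us to $J$ itself. No uniform continuity is needed.

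## 3 Examples

We test the sharpness of these bounds by construction. The first example selects neurons so as to favor the weaker half of a chosen set of singular directions.

**Example 1.** *Let $1\le L\le\exp(cN^{1/3})$. With probability at least $1-\exp(-cN^{1/3})$, there are gates with $1+\sigma^2\le C\min\{L,N^{1/3}\}$.*

The second example solves linear equations for the gains, an idea taken from [10]. Here the gains must be positive and there are no skip connections.

**Example 2.** *Let $4\le L\le N$. With probability at least $1-e^{-cN}$, there are positive gains with $1+\sigma^2\le C\sqrt{N/L}$.*

A variant of this construction locates the end of the decreasing branch.

**Example 3.** *If $L\ge9N$, then with probability at least $1-e^{-cN}$ there are positive gains for which $J$ is orthogonal. If $L\le N/2$, then almost surely no real gains make $J$ orthogonal.*

## 4 Discussion

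Gates are limits of positive gains, so Example 1 also applies to tanh. With high probability, the best value of $1+\sigma^2$ therefore has the following order.

| Depth | ReLU, hard-tanh | tanh, or arbitrary gains (up to a factor $\sqrt{\log N}$) |
|---|---|---|
| $L\le N^{1/3}$ | $L$ | $L$ |
| $N^{1/3}\le L\le N$ | $N^{1/3}$ | $\sqrt{N/L}$ |
| $9N\le L\le e^{cN^{1/3}}$ | $N^{1/3}$ | exactly $1$ |

Well below depth $(N/\log N)^{1/3}$, the obstruction found in [2] belongs to the weights alone. No activation design and no training of biases or gains lowers the variance below $(1-o(1))L$. Well above depth $N^{1/3}$ this is false, already for ReLU. Sigmoids and ReLUs then separate: further depth improves the best tanh network and leaves the best ReLU network at order $N^{1/3}$.

The examples mark the limits of the lower bounds and are not practical initializations. They tune the biases to one input, and Examples 2 and 3 use very unequal gains. We do not know whether the logarithm in Result 2 is necessary.

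---

# Supplemental Material

Non-integer subscripts are rounded down. For a positive semidefinite $\Sigma$ we write $e_n[\Sigma]=e_n(\Sigma^{1/2})$, and likewise for $T_n$ and $Q_n$.

## S1 Preliminaries

**Lemma 1.** *For indices below the rank of $A$, the following hold.*

(a) *$Q_n/(N-n)$ is nonincreasing in $n$. Hence so is $Q_n$.*

(b) *$T_n\le Q_n\le T_0$, and $R_n\le T_a/(n+1-a)$ for $a\le n$. In particular $Q_{2n}\le2T_n$.*

(c) *If $x=n/r(A)<1$, then $T_n\ge(1-\sqrt x)T_0$ and $Q_n\ge\big(1-\frac{x}{1-\sqrt x}\big)T_0$.*

(d) *$R_n$ is nondecreasing in each $\lambda_i$. If $A,A'$ are invertible and $\operatorname{rank}(A-A')\le h$, then $R_{n+h}(A')\le R_n(A)$.*

(e) *$\displaystyle\log\frac{Q_{n-1}}{Q_n}\ge\frac1{n^2}\sum_i\Big(\frac{\lambda_i}{\lambda_i+R_{n-1}}\Big)^2$.*

*Proof.* Part (a) is Newton's inequality. For the rest, draw an $n$-set $S$ with probability proportional to $\prod_{i\in S}\lambda_i$. Let a superscript $(i)$ mean that $\lambda_i$ is omitted. Then

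$$\pi_i:=\mathbb P(i\in S)=\frac{\lambda_ie^{(i)}_{n-1}}{e_n}\le\frac{n\lambda_i}{Q_{n-1}},\qquad Q_n=\mathbb E\sum_{i\notin S}\lambda_i=T_0-\sum_i\pi_i\lambda_i. \tag{S1}$$

(b) The first claim follows from (S1). Every $(n+1)$-set has at least $n+1-a$ indices above $a$, so $(n+1-a)e_{n+1}\le T_ae_n$. This bound is known from volume sampling [13].

(c) Cauchy–Schwarz gives $\sum_{i\le n}\lambda_i\le\sqrt x\,T_0$. Now insert $Q_{n-1}\ge T_n$ into (S1).

(d) The derivative of $R_n$ in $\lambda_i$ has the sign of $(e_n^{(i)})^2-e_{n+1}^{(i)}e_{n-1}^{(i)}\ge0$. For the second claim, use the interlacing $\lambda_{i+h}(A')\le\lambda_i(A)$ and send the top $h$ values of $A'$ to infinity.

(e) We have $\sum_i\lambda_ie^{(i)}_{j-1}=je_j$ and $e_j=e_j^{(i)}+\lambda_ie^{(i)}_{j-1}$. With Newton's inequality these give

$$ne_n^2-(n+1)e_{n+1}e_{n-1}=\sum_i\lambda_i^2\big[(e^{(i)}_{n-1})^2-e^{(i)}_ne^{(i)}_{n-2}\big]\ge\frac1n\sum_i\lambda_i^2(e^{(i)}_{n-1})^2 .$$

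Thus $1-Q_n/Q_{n-1}\ge n^{-2}\sum\pi_i^2$. Finally, $\pi_i=\lambda_i/(\lambda_i+R^{(i)}_{n-1})$, and $R^{(i)}_{n-1}\le R_{n-1}$ by (d). ∎

**Lemma 2.** *Let $\rho=\sum c_ig_i^2$, where the $g_i$ are independent standard Gaussians, $c_i\ge0$ and $\sum c_i=1$. Put $v=\sum c_i^2$. If $s$ is an integer with $|s|\max c_i\le1/4$, then $\mathbb E\rho^s\le e^{4s^2v}$.*

*Proof.* For $s>0$, we have $\mathbb E\rho^s\le\mathbb Ee^{s(\rho-1)}=\prod e^{-sc_i}(1-2sc_i)^{-1/2}\le e^{2s^2v}$.

For $t>0$ the function $x\mapsto\log(1+2tx)/x$ is convex, so Jensen's inequality gives $\mathbb Ee^{-t\rho}\le(1+2tv)^{-1/(2v)}$. For $s<0$, integration against $t^{|s|-1}/\Gamma(|s|)$ yields $\mathbb E\rho^{s}\le\prod_{i=1}^{|s|}(1-2vi)^{-1}\le e^{4s^2v}$. ∎

We will use two further facts.

**Mixtures.** For every integer $s$, the function $x^s$ is convex on $(0,\infty)$. So a bound on $\mathbb E(X/\mathbb EX)^s$ that holds for several positive variables also holds for their nonzero nonnegative linear combinations.

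**Volumes.** Let $Y=D_mW_m\cdots W_1D_0$ with fixed gains. By Cauchy–Binet, $e_j(Y)$ is a nonnegative combination, with total weight $e_j(D_0)$, of Gram determinants of $j$ columns of $D_mW_m\cdots D_1W_1$. Orthonormalize these columns after each layer, as in [14]. Rotation invariance shows that each Gram determinant has the law of

$$\prod_{l=1}^m\det(G_l^TD_l^2G_l), \tag{S2}$$

where the $G_l$ are independent $N\times j$ standard Gaussian matrices. The $l$th factor has mean $j!\,e_j(D_l)$. Hence $\bar e_j:=\mathbb Ee_j(Y)$ satisfies

$$j!\,\bar e_j=\bar Q_0\cdots\bar Q_{j-1},\qquad\bar Q_i=\prod_{l=0}^mQ_i(D_l). \tag{S3}$$

## S2 Proof of Result 1

Put $N_l=p_lN$ and $t=\sum_{l=1}^L1/N_l$, so that $L\le Nt$. Fix the gates and an integer $n$ with $4N^{2/3}\le n\le\frac12\min_lN_l$.

The $l$th factor in (S2) is a product of independent $\chi^2$ variables with $N_l,\dots,N_l-n+1$ degrees of freedom. Take $s=\lceil N/\sqrt n\rceil\le n/4$. Lemma 2 and the mixture principle give $\mathbb E(e_n(J)/\bar e_n)^{\pm s}\le e^{8s^2nt}$.

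Apply Markov's inequality and a union bound over $n$ and the $2^{NL}$ patterns. With probability at least $1-e^{-N}$, all of them satisfy

$$|\log(e_n(J)/\bar e_n)|\le8snt+3NL/s\le19\,tN\sqrt n. \tag{S4}$$

Now fix a small $\eta>0$ and any gates with $k=r(J)\ge C_\eta N^{2/3}$. Note that $k\le\operatorname{rank}J\le\min N_l$. Set $n=\lfloor\eta k\rfloor$ and $n'=\lfloor\eta^2k\rfloor$.

Let $f(j)=j^{-1}\log(j!\,e_j(J))$, which is the average of $\log Q_i(J)$ over $i<j$. Define $\bar f$ in the same way from $\bar e_j$. Lemma 1(b,c) gives

$$f(n')-f(n)\le(1+C\sqrt\eta)\,\frac n{2k}.$$

Here $\bar Q_i=(N-i)\prod_l(N_l-i)$, so $\log\bar Q_i$ drops by at least $t+1/N$ at each step. Therefore

$$\bar f(n')-\bar f(n)\ge\Big(t+\frac1N\Big)\frac{n-n'}2 .$$

By (S4), the two left sides differ by at most $38tN/\sqrt{n'}$, which is at most $\eta tn$ when $C_\eta$ is large. Hence $N/k\ge(1-C\sqrt\eta)(1+Nt)$. Choose $\eta$ with $C\sqrt\eta\le\varepsilon$. All other gates have $N/k\ge N^{1/3}/C_\eta$. ∎

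## S3 Proof of Result 2

The claim is trivial for $L>N$, so assume $L\le N$. By continuity of $r$ on nonzero matrices, we may assume that all gains are nonzero. Put

$$H=NL\log N.$$

A *segment* is a product $D_bW_b\cdots W_{a+1}D_a$ with $0\le a\le b\le L$. A single $D_a$ counts as a segment. In Lemmas 3 and 5, $D_0$ may be any invertible diagonal matrix.

### S3.1 Cutting at one layer

**Lemma 3.** *With probability at least $1-e^{-H}$, the following holds for all nonzero gains, all factorizations of a segment as $AW_lB$ with $A,B$ segments, and all integers $n\ge C\sqrt H$:*

$$T_{100n}(AW_lB)\le20\,T_n(A)T_n(B),\qquad T_{100n}(A)T_{100n}(B)\le20\,T_n(AW_lB).$$

*Proof.* Assume $100n<N$, since otherwise both left sides vanish. Put $j=25n$. Choose $z_A,z_B>0$ so that

$$P_A=I-(I+z_AA^TA)^{-1},\qquad P_B=I-(I+z_BBB^T)^{-1}$$

both have trace $j$. We claim that $M=P_A^{1/2}W_lP_B^{1/2}$ satisfies, uniformly,

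$$\|M\|_F\le2j,\qquad T_n(M)^{1/2}\ge j/2. \tag{S5}$$

For fixed $P_A,P_B$, both quantities are 1-Lipschitz in $W_l$. Since $\mathbb E\|M\|_F^2=j^2$, the first has mean in $[j-1,j]$. Chevet's inequality [16] gives $\mathbb E\|M\|\le2\sqrt j$. As $T_n(M)^{1/2}\ge\|M\|_F-\sqrt n\|M\|$, the second has mean at least $0.6j-1$. By Gaussian concentration, both inequalities in (S5) hold with a margin of $1$, except with probability $2e^{-cj^2}$.

Now condition on the other weights and absorb $z_A,z_B$ into the gains. The entries of $P_A,P_B$ are rational functions of at most $2NL$ variables, with positive denominators and degrees at most $4N^2$. Their positions relative to a grid of mesh $N^{-10}$ are determined by the signs of $N^{O(1)}$ polynomials.

By Warren's bound in the form of [15], $q$ polynomials of degree at most $\Delta$ in $d$ variables have at most $(Cq\Delta)^d$ sign patterns. So the pairs of trace $j$ have a net of size $e^{CH}$, with entrywise error at most $N^{-10}$.

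Since $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$, passing to the net changes $M$ by at most $1$ in Frobenius norm when $\|W_l\|_F\le N^3$. This last condition fails with probability at most $e^{-cN^6}$. A union bound over the net, the factorizations and $n$ proves (S5).

Write $z=z_A$. The identity $\sum z\lambda_i/(1+z\lambda_i)=j$ shows that fewer than $2j$ of the $z\lambda_i$ exceed one. It also gives

$$\frac{T_{2j}(A)}{2j}\le\frac1{z}\le\frac{T_n(A)}{24n}.$$

The same holds for $B$. Since $A^TA\succeq P_A/z_A$ and $BB^T\succeq P_B/z_B$,

$$T_n(AW_lB)\ge\frac{T_n(M)}{z_Az_B}\ge\frac{T_{2j}(A)T_{2j}(B)}{16}.$$

For the other inequality, delete from $A$ the singular directions with $z\lambda_i>1$. The remainder $A_0$ satisfies $A_0^TA_0\preceq2P_A/z_A$. Do the same for $B$. The product changes by rank at most $4j=100n$, so

$$T_{100n}(AW_lB)\le\|A_0W_lB_0\|_F^2\le\frac{4\|M\|_F^2}{z_Az_B}\le20\,T_n(A)T_n(B).\qquad∎$$

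### S3.2 Moments of one volume

**Lemma 4.** *Let $K\ge1$, and let $\Sigma\succeq0$ be diagonal. Split its entries $\lambda_i$ into $a\le n/4$ "large" entries of arbitrary size and "small" entries that are at most $4$. Suppose the small entries still sum to at least $n/K$ after the $2n$ greatest of them are deleted. Put $u=a+\sum_{\rm small}\lambda_i^2$.*

*Let $X=\det(G^T\Sigma G)$, where $G$ is an $N\times j$ standard Gaussian matrix and $n/2\le j\le2n$. Then for integers $|s|\le n/(16K)$,*

$$\mathbb E(X/\mathbb EX)^s\le\exp(CK^2s^2u/n).$$

*Proof.* First suppose $a=0$, and allow any $j\le2n$. Reveal the columns of $G$ in order. After $i$ columns, let $\Sigma_i=\Sigma^{1/2}(I-\Pi_i)\Sigma^{1/2}$, where $\Pi_i$ projects onto the first $i$ columns of $\Sigma^{1/2}G$. Then $X$ is a known factor times $\det(G'^T\Sigma_iG')$, where $G'$ holds the remaining $q=j-i$ columns.

Expand this determinant by Cauchy–Binet in an eigenbasis of $\Sigma_i$. Given the next column $g$, the squared minor of $G'$ on rows $S$ has mean $(q-1)!\sum_{b\in S}g_b^2$. So revealing $g$ multiplies the conditional mean of $X$ by $\sum_bc_bg_b^2$. Here $c_b=\pi_b/q$, with $\pi_b$ as in (S1) for $q$-sets and the spectrum of $\Sigma_i$.

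The matrix $\Sigma-\Sigma_i$ is positive semidefinite of rank at most $i$. List both spectra in decreasing order. Then (S1), Lemma 1(b) and interlacing give

$$c_b\le\frac{\lambda_b}{T_{q-1}[\Sigma_i]}\le\frac{\lambda_b}{T_{j-1}[\Sigma]}\le\frac{K\lambda_b}n .$$

Applying Lemma 2 at each of the at most $2n$ steps gives the bound $\exp(8K^2s^2u/n)$.

In general, write $G^T\Sigma G=M_{\rm large}+M_{\rm small}$. Condition on the large rows of $G$, and rotate the columns so that $M_{\rm large}$ is diagonal. Then $X$ is a nonnegative combination of principal minors of $M_{\rm small}$. The first case and the mixture principle bound the conditional $s$th moment of $X/\mathbb E[X\mid\text{large rows}]$ by $\exp(8K^2s^2u/n)$.

That conditional mean is a fixed nonnegative combination of the $e_b[M_{\rm large}]$, and hence of Gram determinants of sets of large rows. Each of these is a product of at most $a$ independent $\chi^2$ variables with at least $n/4$ degrees of freedom. Lemma 2 and the mixture principle bound its normalized $s$th moment by $\exp(16s^2a/n)$. Multiply the two bounds. ∎

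### S3.3 Uniform comparison with the product formula

**Lemma 5.** *Fix $K\ge1$ and $\theta\in(0,1/2)$. With probability at least $1-e^{-H}$, the following holds for all $1\le m\le L$, all nonzero gains, and all integers with $C_{K,\theta}\sqrt H\le n_1\le n_2/2$ and $n_2<N/8$.*

*Let $Y=D_mW_m\cdots W_1D_0$, with $\bar Q$ as in (S3). Suppose that*

$$Q_{n_1/8}(D_l)\le KQ_{8n_2}(D_l)\quad(0\le l\le m),\qquad\bar Q_{n_1}\le K\bar Q_{n_2}. \tag{S6}$$

*Then*

$$\frac{\bar Q_{n_1}}{\bar Q_{n_2}}\le e^\theta\,\frac{Q_{(1-\theta)n_1}(Y)}{Q_{(1+\theta)n_2}(Y)}.$$

*Proof.* Constants in this proof may depend on $K$. It suffices to show, for each $n\in\{n_1,n_2\}$, that

$$e^{-\theta/2}Q_{(1+\theta)n}(Y)\le\bar Q_n\le e^{\theta/2}Q_{(1-\theta)n}(Y). \tag{S7}$$

*Step 1: normalization.* Both (S6) and (S7) are invariant under rescaling any $D_l$. Arrange that $T_{n/8}(D_l)=n/8$. Call a gain large if its absolute value exceeds one, and small otherwise.

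Each layer has $a_l\le n/4$ large gains, and its squared small gains sum to at most $n/4$. After the $2n$ greatest of these are deleted, their sum is still at least

$$T_{4n}(D_l)\ge\tfrac12Q_{8n}(D_l)\ge\frac{Q_{n/8}(D_l)}{2K}\ge\frac n{16K}.$$

Let $u_l$ be $a_l$ plus the sum of the fourth powers of the small gains in layer $l$. For $j>n/2$, Lemma 1(b) gives $R_{j-1}(D_l)\le1$. Lemma 1(e) then gives

$$\log\frac{Q_{j-1}(D_l)}{Q_j(D_l)}\ge \frac{u_l}{4j^2}.$$

One of the intervals $(n,2n]$ and $(n/2,n]$ lies in $(n_1,n_2]$. Sum over $j$ in that interval and over $l$. By (S6),

$$\sum_lu_l\le16n\log K .$$

*Step 2: bounded coordinates.* There are $d=N(m+1)$ gains. Describe them by $x\in[-1,1]^d$, where $x_i$ is the gain if it is small and its reciprocal if it is large. Keeping the same labels, any $y$ with nonzero coordinates describes gains and a product $Y(y)$. Define

$$P_j(y)=e_j(Y(y))\prod_{i\ \rm large}y_i^2,\qquad\bar P_j(y)=\mathbb E_WP_j(y).$$

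By Cauchy–Binet, every minor of $Y$ is affine in each gain. Hence $P_j=\|v_j\|^2$, where $v_j$ is a vector of polynomials that are affine in each $y_i$.

Let $\Omega$ be the set of $y\in[-2,2]^d$ such that:

- in each layer, the squared small gains sum to at most $n$;
- in each layer, they sum to at least $n/(32K)$ after the $2n$ greatest are deleted;
- $\sum_lu_l\le(1+16\log K)n$.

For fixed $K$, this set depends only on $m$, $n$ and the labels. By Step 1 it contains the cube $x+[-1/d,1/d]^d$.

For $n/2\le j\le2n$, the function $\log\bar P_j$ varies by at most $C$ on this cube. To see this, use (S3) and Lemma 1(b,d). The derivative in $y_i^2$ is nonnegative. It is at most $1/R_{j-1}(D_l)\le64K$ for a small gain in layer $l$, and at most $R_{j-1}(D_l)\le4$ for a large one.

*Step 3: all cube averages concentrate.* This step is a smoothing argument of PAC-Bayesian type (compare [17]). Put $s=\lceil\sqrt H\rceil$. For $y\in\Omega$ with nonzero coordinates, (S2), Lemma 4 and the mixture principle give

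$$\mathbb E_W\big(P_j(y)/\bar P_j(y)\big)^{\pm s}\le e^{CH}.$$

Integrate over $\Omega$. Then sum over both signs, over $m$, $n\ge512Ks$ and $j\in[n/2,2n]$, and over the at most $2^d$ labelings with all $a_l\le n/4$. By Markov's inequality, with probability at least $1-e^{-H}$, all of these choices satisfy

$$\int_\Omega(P_j/\bar P_j)^{\pm s}\,dy\le e^{CH}. \tag{S8}$$

The rest of the proof is deterministic.

Let $\xi$ be uniform on $[-1,1]^d$, and put $P_j^\delta=\mathbb E_\xi P_j(x+\delta\xi)$. For $\delta\in\{1/(2d),1/d\}$, the density of $x+\delta\xi$ is at most $d^d\le e^{CH}$. Apply Jensen's inequality to the powers $\pm s$, and use (S8) and the end of Step 2. This gives

$$\big|\log P_j^\delta-\log\bar P_j(x)\big|\le\Gamma,\qquad\Gamma=C\sqrt H. \tag{S9}$$

*Step 4: a perturbation of low rank.* Since $v_j$ is affine in each coordinate,

$$P_j^\delta=\sum_{S\subseteq[d]}(\delta^2/3)^{|S|}P_{j,S},\qquad P_{j,S}=\|\partial_Sv_j(x)\|^2,$$

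where $\partial_S$ is the mixed derivative in the coordinates of $S$.

Take $\delta=1/(2d)$ and $h=\lfloor\theta n/16\rfloor$. Draw $S$ with probability proportional to its term in $P_n^\delta$. By (S9),

$$\mathbb E\,4^{|S|}=\frac{P_n^{2\delta}}{P_n^\delta}\le e^{2\Gamma},\qquad\mathbb E\,\frac{P_{n\pm h,S}}{P_{n,S}}\le\frac{P^\delta_{n\pm h}}{P_n^\delta}\le e^{2\Gamma}\frac{\bar e_{n\pm h}}{\bar e_n}.$$

So for some $S$ with $P_{n,S}>0$, each of these three variables is at most three times its bound. If $C_{K,\theta}$ is large, then $|S|\le h$ and $(4e^{2\Gamma})^{1/h}\le e^{\theta/4}$.

Set $y_i=\tau$ for $i\in S$, and $y_i=x_i$ otherwise. As $\tau\to\infty$, we have $\tau^{-2|S|}P_j(y)\to P_{j,S}$. Changing one gain changes the product by rank at most one. So for large $\tau$, the invertible matrix $Y'=Y(y)$ satisfies

$$\operatorname{rank}(Y-Y')\le h,\qquad\frac{e_{n\pm h}(Y')}{e_n(Y')}\le4e^{2\Gamma}\frac{\bar e_{n\pm h}}{\bar e_n}.$$

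*Step 5: return to $Y$.* Recall that $j!\,e_j=Q_0\cdots Q_{j-1}$, and that $Q_j(Y')$ and $\bar Q_j$ are nonincreasing. Taking $h$th roots in the last display gives

$$Q_{n+h}(Y')\le e^{\theta/4}\bar Q_n,\qquad\bar Q_n\le e^{\theta/4}Q_{n-h}(Y').$$

By Lemma 1(d),

$$Q_{n+2h}(Y)\le(1+h/n)\,Q_{n+h}(Y'),\qquad Q_{n-h}(Y')\le(1+2h/n)\,Q_{n-2h}(Y).$$

These inequalities and Lemma 1(a) prove (S7). ∎

### S3.4 Conclusion

Fix $0<\eta\le10^{-6}$ and put $K_0=10^6$. Work on the events of Lemma 3 and of Lemma 5 with $K=3K_0^2$ and $\theta=\eta^2$. Their intersection has probability at least $1-2e^{-H}\ge1-e^{-N}$. Take any nonzero gains with $D_0=I$ and $k=r(J)\ge C_\eta\sqrt H$.

We first show that every segment has a flat stretch of spectrum. Let $n_0=\lceil C\sqrt H\rceil$ be the threshold in Lemma 3. Suppose a segment satisfies $T_n(AW_lB)\le\kappa\,T_{100n'}(AW_lB)$, where $n\ge n_0$ and $100n\le n'<N/100$. Lemma 3 gives

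$$\frac{T_{100n}(A)}{T_{n'}(A)}\cdot\frac{T_{100n}(B)}{T_{n'}(B)}\le400\kappa .$$

Both factors are at least one, so each is at most $400\kappa$.

Put $n_*=\lfloor k/(4\cdot10^4)\rfloor$. By Lemma 1(c), $T_{n_0}(J)\le2T_{10^4n_*}(J)$. Every segment $A$ arises from $J$ by at most two cuts, so $T_{10^4n_0}(A)\le2\cdot400^2\,T_{n_*}(A)$. By Lemma 1(b),

$$Q_{2\cdot10^4n_0}(A)\le K_0\,Q_{n_*}(A)\qquad\text{for every segment }A. \tag{S10}$$

Set $n_1=\lfloor\eta^2k\rfloor$ and $n_2=\lfloor\eta k\rfloor$. For large $C_\eta$, the interval $[n_1/8,8n_2]$ lies inside the range covered by (S10). In particular, the first condition in (S6) holds. Define

$$\rho_m=\prod_{l=0}^m\frac{Q_{n_1}(D_l)}{Q_{n_2}(D_l)}.$$

By (S10), each factor is at most $K_0$, so $\rho_0\le K_0$. If $\rho_{m-1}\le3K_0$, then $\rho_m\le K$ and Lemma 5 applies. Its conclusion, combined with (S10) for $Y$, improves the bound to $\rho_m\le e^\theta K_0\le3K_0$. By induction, Lemma 5 applies at $m=L$.

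Use Lemma 1(a) on the left and Lemma 1(b,c) on the right:

$$\frac{(L+1)(n_2-n_1)}N\le\log\rho_L\le\eta^2+\log\frac{T_0(J)}{Q_{(1+\eta^2)n_2}(J)}\le\eta\,(1+C\sqrt\eta).$$

Since $n_2-n_1\ge(1-2\eta)\eta k$, we obtain $N/k\ge(1-C\sqrt\eta)(L+1)$. Choose $\eta$ with $C\sqrt\eta\le\varepsilon$. All other gains have $N/k\ge N/(C_\eta\sqrt H)$. ∎

## S4 Proofs of the examples

### S4.1 Example 1

Let $k$ be the largest even integer not exceeding $c_0\max\{N/L,N^{2/3}\}$, for a small absolute constant $c_0$. Open $k$ gates in the first layer. At each depth, let $\Lambda$ be the $k\times k$ diagonal matrix of nonzero squared singular values, in decreasing order. We track the scale-invariant potential

$$V=k^{-3}\operatorname{tr}(\Lambda^2)(\operatorname{tr}\Lambda^{-1})^2 .$$

Since $\operatorname{tr}\Lambda\operatorname{tr}\Lambda^{-1}\ge k^2$, the effective rank is at least $k/V$. After the first layer, the standard bounds for a $k\times N$ Gaussian matrix [16] give $V\le2$, except with probability $2e^{-k}$.

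In the current right singular basis, the rows at the next layer are $\Lambda^{1/2}g_i$, with independent $g_i\sim\mathcal N(0,I_k)$. Let $\Pi$ be diagonal, with $+1$ in its first $k/2$ entries and $-1$ in the rest. Open gate $i$ exactly when $g_i^T\Pi g_i<0$. Up to scale, the new spectrum is that of $\Lambda^{1/2}(I+E)\Lambda^{1/2}$, where

$$I+E=\frac2N\sum_i\mathbf 1\{g_i^T\Pi g_i<0\}\,g_ig_i^T.$$

By symmetry, $\mathbb EE=-\gamma\Pi$, where $\gamma=\mathbb E|g^T\Pi g|/k$ lies between $c/\sqrt k$ and $\sqrt{2/k}$. Put $F=E+\gamma\Pi$. The sub-Gaussian covariance bound and Bernstein's inequality [16] give

$$\|F\|\le C\sqrt{k/N},\qquad\max_i|F_{ii}|\le k/N,$$

except with probability $Cke^{-ck^2/N}$. Summed over all layers, the failure probability is at most $\exp(-cN^{1/3})$. On the good event, $\|E\|^2\le Ck/N\le1/4$.

Let $\alpha=\Lambda^2/\operatorname{tr}\Lambda^2$ and $\beta=\Lambda^{-1}/\operatorname{tr}\Lambda^{-1}$. We have $\operatorname{tr}[(\Lambda(I+E))^2]\le\operatorname{tr}[\Lambda^2(I+E)^2]$ and $(I+E)^{-1}\preceq I-E+2E^2$. So the change in $\log V$ is at most

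$$2\operatorname{tr}[(\alpha-\beta)E]+5\|E\|^2\le-2\gamma\operatorname{tr}[(\alpha-\beta)\Pi]+Ck/N .$$

Both $\operatorname{tr}(\alpha\Pi)$ and $-\operatorname{tr}(\beta\Pi)$ are nonnegative. Suppose their sum is below $1/2$. Then $\alpha$ puts mass at least $1/4$ on the lower half of the spectrum, and $\beta$ does so on the upper half. With $\lambda$ a median eigenvalue, this gives $\operatorname{tr}\Lambda^2\le2k\lambda^2$ and $\operatorname{tr}\Lambda^{-1}\le2k/\lambda$. Hence $V\le8$.

Thus $\log V$ always increases by at most $Ck/N$, and by at most $Ck/N-\gamma$ when $V>8$. There are two cases.

- If $k\le c_0N/L$, the total increase is at most $Cc_0$.
- If $k\le c_0N^{2/3}$, then $\gamma\ge Ck/N$, so $V$ cannot increase while it exceeds $8$.

In both cases $V\le9$ throughout, and $r(J)\ge k/9$. ∎

### S4.2 Example 2

We use Wendel's theorem [18]. Consider $n$ random vectors in $\mathbb R^q$ whose joint law is invariant under sign changes of the individual vectors, and any $q$ of which are almost surely linearly independent. They lie in a common half-space with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)<q)$. When they do not, they span $\mathbb R^q$ and satisfy a linear relation with strictly positive coefficients.

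Put

$$m=\lfloor(L-1)/3\rfloor,\qquad k=\big\lfloor\sqrt{mN/8}\big\rfloor\le N/4,\qquad b=\lfloor N/(4k)\rfloor .$$

Then $mb\ge k$. Keep $k$ neurons of the first layer, and group the next $3m$ layers into blocks of three. Each block will map $\mathbb R^k$ to $\mathbb R^k$.

In the first layer of a block, use all $N$ neurons, with gain vector $w$. In the second, use $k$ main neurons and $b$ side neurons. The side neurons receive the matrix $\Phi(w)=\sum_iw_iu_iv_i^T$, where $u_i\in\mathbb R^b$ and $v_i\in\mathbb R^k$ are independent Gaussian vectors.

Since $bk\le N/4$, Wendel's theorem shows that $\Phi$ is onto and has a strictly positive null vector $w^0$. This holds in every block with probability at least $1-e^{-cN}$.

Given $Z\in\mathbb R^{b\times k}$, choose $w'$ with $\Phi(w')=Z$. Use gains $w^0+\delta w'$ in the first layer, $1/\delta$ on the side neurons, $1$ on the main neurons, and $1$ on $k$ neurons of the third layer. As $\delta\downarrow0$, the block tends to

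$$A+UZ.$$

Here $A$ is the map through the main neurons at $w^0$, and it is almost surely invertible. The matrix $U$ is $k\times b$ Gaussian and independent of $A$.

Let $X_0=I$ and $X_i=(A_i+U_iZ_i)X_{i-1}$. With $Y_i=Z_iX_{i-1}$,

$$X_m=A_m\cdots A_1+\sum_{i=1}^mA_m\cdots A_{i+1}U_iY_i .$$

The $mb\ge k$ columns of the matrices $A_m\cdots A_{i+1}U_i$ almost surely span $\mathbb R^k$. So the affine map $(Y_i)\mapsto X_m$ is onto.

Each $\det X_i$ is a polynomial in the $Y$'s that is nonzero at $Y=0$. For a dense set of $(Y_i)$ we can therefore solve for the $Z_i$. Hence the attainable $X_m$ are dense among all $k\times k$ matrices.

Give any remaining layers unit gains. Then $J$ can approximate $FXG$ for any $X$, where $F$ and $G$ are fixed matrices of rank $k$. Choose $X$ so that $FXG$ has $k$ equal nonzero singular values. Finally, replace the zero gains by sufficiently small positive ones. This gives $r(J)\ge k/2\ge c\sqrt{NL}$. ∎

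### S4.3 Example 3

Let $\mathbf e_i$ denote the coordinate vectors. Group the layers in fours, with weights $A_0,\dots,A_3$ and gains $\Delta_0,\dots,\Delta_3$.

The first row of $M=A_3\Delta_2A_2\Delta_1A_1$ equals $\mathbf e_1^T$ exactly when

$$(\mathbf e_1^TA_3)\Delta_2A_2-(\mathbf e_1^TA_1^{-1})\Delta_1^{-1}=0 .$$

This asks for a positive linear relation among $2N$ vectors in $\mathbb R^N$ that satisfy Wendel's hypotheses. It is solvable with probability $1/2$. For $L\ge9N$, at least $N$ groups succeed, except with probability $e^{-cN}$. Use the first $N$ of them, and give all other layers unit gains.

In a successful group, let $M^0$ be the matrix given by a solution. Varying $\Delta_1$ moves the first row of $M$ through a neighborhood of $\mathbf e_1^T$. Make this row $(1,\delta y^T)$, and take

$$\Delta_0=\operatorname{diag}(\delta,1,\dots,1),\qquad\Delta_3=\operatorname{diag}(\rho/\delta,1,\dots,1),\qquad\rho>0 .$$

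As $\delta\downarrow0$, the group tends locally uniformly to

$$\operatorname{diag}(1,M^0_{22})\,(I+\mathbf e_1z^T)\,A_0,\qquad z=(\rho-1,\rho y).$$

Here $M^0_{22}$ is the invertible lower right block of $M^0$, and $z$ is arbitrary subject to $1+z_1>0$.

Let $F$ be the full limiting product when all $z=0$. Let $B_i$ be its initial part, through the matrix $A_0$ of the $i$th successful group. Success does not depend on $A_0$. So each vector $B_i^{-1}\mathbf e_1$ has a density given the preceding ones, and these vectors almost surely form an invertible matrix $U$. The limiting Jacobian is

$$FUXU^{-1},\qquad X=(I+\mathbf e_Ny_N^T)\cdots(I+\mathbf e_1y_1^T),$$

where $y_i\in\mathbb R^N$ is arbitrary subject to $1+(y_i)_i>0$. By replacing the rows of $I$ one at a time, we obtain every $X$ with positive leading principal minors. The $y_i$ depend continuously on $X$.

Take QR factorizations $FU=O_1R_1$ and $U=O_2R_2$ with positive diagonals. At the triangular matrix $X_*=R_1^{-1}R_2$, the limiting Jacobian is $O_1O_2^T$. On a small ball around $X_*$, the actual Jacobian is continuous in $X$ and converges uniformly to the linear isomorphism $X\mapsto FUXU^{-1}$. By Brouwer's fixed point theorem, it takes the value $O_1O_2^T$ for small $\delta>0$.

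For the second claim, write $J=BW_1$. If $J$ is orthogonal, then $W_1W_1^T=(B^TB)^{-1}$. Given $W_2,\dots,W_L$, the right side ranges over a smooth image of an open subset of $\mathbb R^{NL}$. When $L\le N/2$, this is a null set in the $N(N+1)/2$-dimensional space of symmetric matrices. Since $W_1W_1^T$ has a density, it almost surely avoids that set. ∎
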